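# Sharp necessary conditions for convergence rates of regularized bang-bang control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov regularization of linear-quadratic control problems with an optional $L^1$ cost. The control bounds are separated from zero, and the adjoint of the control-to-state operator maps into $L^\infty$. D. and G. Wachsmuth showed that simultaneous high rates for controls and states force a measure condition on the active set, and they asked what happens for low rates. For bang-bang(-off) solutions we give a relaxed condition with exponent $\kappa$ that is equivalent to the $L^1$ rate $\alpha^\kappa$, for every $\kappa>0$. We then determine the best exponent that follows, in this class of problems, from given power rates for the controls in $L^q$ and for the states. For sufficiently high rates, either rate alone implies the measure condition, without any assumption on the solution.

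**Keywords:** bang-bang control, Tikhonov regularization, active set condition, converse results

## 1 Introduction

We consider the problem

$$\text{Minimize}\quad J(u):=\tfrac12\|\mathcal Su-z\|_Y^2+\beta\|u\|_{L^1(\Omega)}\quad\text{over}\quad U_{ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\}, \tag{P}$$

where $\mathcal S$ is a bounded linear operator from $L^2(\Omega)$ to a Hilbert space $Y$, $z\in Y$ and $\beta\ge0$. Since (P) is in general ill-posed, it is replaced by

$$\text{Minimize}\quad J(u)+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{over}\quad U_{ad} \tag{P$_\alpha$}$$

with $\alpha>0$. Let $u_\alpha$ solve (P$_\alpha$), and let $u_0$ be the solution of (P) of least $L^2$ norm. The states and adjoint states are $y_\alpha=\mathcal Su_\alpha$ and $p_\alpha=\mathcal S^\star(z-y_\alpha)$, $\alpha\ge0$. We ask what a rate of convergence for $\alpha\to0$ implies about $u_0$ and $p_0$.

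D. and G. Wachsmuth [10] study the rates

$$\|u_\alpha-u_0\|_{L^2(\Omega)}=O(\alpha^{d-1/2}),\qquad \|y_\alpha-y_0\|_Y=O(\alpha^d). \tag{1}$$

By their Theorem 8, (1) with $d>1$ implies that $\{0<|p_0|-\beta<\epsilon\}$ has measure $O(\epsilon^{2d-1})$. They leave $d\le1$ open and expect that the measure condition must be relaxed there. For $\beta=0$, von Daniels [1, Theorems 11 and 13] improved the sufficient rates and proved a localized converse in $L^q$. That converse again needs two rates of order above one, and the question for low rates is repeated in [1]. Pörner and D. Wachsmuth [9] treat semilinear equations.

We allow two independent rates

$$\|u_\alpha-u_0\|_{L^q(\Omega)}^q=O(\alpha^k),\qquad \|y_\alpha-y_0\|_Y=O(\alpha^d),\qquad 1\le q<\infty,\quad k,d\ge0. \tag{2}$$

An exponent zero means that the corresponding hypothesis is absent. Under the standing assumptions below, we prove the following.

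- If $k>q$ or $d>1$, the measure condition holds with exponent $\max\{k,d-1\}$ (Theorem 10(a)). This contains [10, Theorem 8].
- For bang-bang solutions, a relaxed condition (R$_\kappa$) characterizes the $L^1$ rate $\alpha^\kappa$ for every $\kappa>0$ (Theorem 7).
- For bang-bang solutions, $0<k<1$ and $d\le1$, the rates (2) imply (R$_\kappa$) with
$$\kappa=\max\{k/q,\ k+d-1,\ 2k-1\}.$$
This is our main result, Theorem 10, which also covers $1\le k\le q$.
- None of these exponents can be increased (Theorem 12). The sufficient condition of [10] is not necessary for any $d\le1$ (Proposition 13).

In particular, for bang-bang solutions and $\frac12<d\le1$, the best exponent implied by (1) is $\max\{d-\frac12,\,3d-2\}$. For $d<1$ this is smaller than the value $2d-1$ suggested by the high rates.

For attainable data, Flemming [3] and Miller [8] proved converse results for general convex penalties, in terms of a skewed Bregman distance and of the residual, respectively. Here the data need not be attainable, and the control error is measured in a norm.

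### 1.1 Standing assumptions and notation

The set $\Omega\subset\mathbb R^n$ has finite measure. As in [10, Theorem 8], we assume $\mathcal S^\star\in\mathcal L(Y,L^\infty(\Omega))$ and

$$-M\le u_a\le-\sigma<0<\sigma\le u_b\le M\quad\text{a.e.} \tag{3}$$

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $(\cdot,\cdot)$ for the $L^2$ product and $|B|$ for the measure of $B$. Generic constants $c$ may depend on the problem and on the exponents.

By duality, $\|\mathcal Sv\|_Y\le c\|v\|_1$. Moreover, $\mathcal S$ is compact: every finite orthonormal system $(w_i)$ satisfies $\sum_i|\mathcal S^\star w_i|^2\le c$ a.e., so $\mathcal S^\star$ is Hilbert–Schmidt. Since $\|u_\alpha\|_2\le\|u_0\|_2$ and weak limit points of $u_\alpha$ solve (P), we have $u_\alpha\to u_0$ in $L^2(\Omega)$.

We set

$$e_\alpha:=u_0-u_\alpha,\qquad w_\alpha:=\alpha^{-1}\mathcal Se_\alpha,\qquad \rho:=\big||p_0|-\beta\big|,\qquad N:=\{u_0\ne0\},$$

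so that $p_\alpha=p_0+\alpha\mathcal S^\star w_\alpha$. Let $\zeta:=\operatorname{sign}u_0$ on $N$ and $\zeta:=-\operatorname{sign}p_0$ on $\Omega\setminus N$, with $\operatorname{sign}0:=1$.

We call $u_0$ *bang-bang* if $u_0\in\{u_a,u_b\}$ a.e. in the case $\beta=0$, and if $u_0\in\{u_a,0,u_b\}$ a.e. in the case $\beta>0$. This is automatic if $\rho>0$ a.e.

### 1.2 Optimality conditions

For $\alpha\ge0$, optimality is equivalent to the pointwise condition (see [10, Section 1.2])

$$u_\alpha(x)\ \text{ minimizes }\ t\mapsto\tfrac\alpha2t^2-p_\alpha(x)t+\beta|t|\ \text{ on }[u_a(x),u_b(x)]\quad\text{for a.e. }x. \tag{4}$$

Hence $u_0=u_b$ where $p_0>\beta$, $u_0=u_a$ where $p_0<-\beta$, and

$$p_\alpha\operatorname{sign}u_\alpha\ge\beta+\alpha|u_\alpha|\quad\text{on }\{u_\alpha\ne0\}. \tag{5}$$

Put $\ell(x,t):=\beta|t|-\beta|u_0(x)|-p_0(x)(t-u_0(x))$ and $L(u):=\int_\Omega\ell(x,u(x))\,dx$. By (4), $\ell\ge0$ for feasible $t$. For $u\in U_{ad}$,

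$$D(u):=J(u)-J(u_0)=\tfrac12\|\mathcal S(u-u_0)\|_Y^2+L(u). \tag{6}$$

Comparing $u_\alpha$ with $u_0$ in (P$_\alpha$) gives

$$D(u_\alpha)\le\alpha(u_0,e_\alpha)\le M\alpha\|e_\alpha\|_{L^1(N)}. \tag{7}$$

## 2 Sufficient conditions for convergence rates

We denote the sufficient condition [10, Assumption 2] by (A$_\kappa$). It asks for a measurable set $I\supset\{\rho=0\}$ and an element $w\in Y$ with two properties.

1. On $I$, $u_0$ is the pointwise projection of $\mathcal S^\star w$ onto $[u_a,u_b]$ if $\beta=0$. If $\beta>0$, it is the projection onto $[0,u_b]$ where $p_0\ge\beta/2$, and onto $[u_a,0]$ where $p_0\le-\beta/2$.
2. $|\{x\notin I:0<\rho(x)<\epsilon\}|\le c\epsilon^\kappa$ for all $\epsilon>0$. If $w=0$, only points with $|p_0|>\beta$ are counted.

The case $w=0$ is equivalent to the measure condition

$$\mu(\epsilon):=|\{x\in N:\rho(x)\le\epsilon\}|\le c\,\epsilon^\kappa\quad\text{for all }\epsilon>0. \tag{M$_\kappa$}$$

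We use the following relaxation, which involves no source element.

**Assumption 1.** *For a given $\kappa>0$ there is $c>0$ such that all measurable $B\subset\Omega$ satisfy*

$$|B\cap N|^{1+1/\kappa}\le c\,E(B),\qquad E(B):=\int_B\rho\,dx+\|\mathcal S(\zeta\chi_B)\|_Y^2. \tag{R$_\kappa$}$$

Thus $\rho$ may be small on a large set, provided that switching the control there has a visible effect on the state. The condition becomes stronger as $\kappa$ increases.

**Lemma 2.** *(M$_\kappa$) implies (R$_\kappa$), and the two are equivalent for $\kappa>1$. If $u_0$ is bang-bang and $\kappa\le1$, then (A$_\kappa$) implies (R$_\kappa$).*

*Proof.* Suppose that a set $\Omega'$ satisfies $|\{x\in\Omega':\rho\le\epsilon\}|\le c\epsilon^\kappa$ for all $\epsilon>0$. Then

$$|B\cap\Omega'|\le\inf_{\epsilon>0}\big(c\epsilon^\kappa+\epsilon^{-1}E(B)\big)\le cE(B)^{\kappa/(1+\kappa)}. \tag{8}$$

The choice $\Omega'=N$ proves the first claim.

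Let (R$_\kappa$) hold with $\kappa>1$. Choose $B\subset\{x\in N:\rho\le\epsilon\}$ with $|B|=\min\{\mu(\epsilon),\epsilon\}$. Then $E(B)\le\epsilon|B|+c|B|^2\le c\epsilon|B|$, so $|B|\le c\epsilon^\kappa$. For small $\epsilon$ this is less than $\epsilon$, hence $|B|=\mu(\epsilon)$.

For the last claim we may assume $w\ne0$. Then (8) applies to $\Omega'=(\Omega\setminus I)\cup\{|p_0|<\beta/2\}$, and $\zeta\mathcal S^\star w\ge\sigma\chi_N$ outside $\Omega'$. Therefore

$$\sigma|B\cap N|\le(w,\mathcal S(\zeta\chi_B))_Y+c|B\cap\Omega'|\le cE(B)^{1/2}+cE(B)^{\kappa/(1+\kappa)}.$$

Since $E$ is bounded and $\kappa\le1$, (R$_\kappa$) follows. □

**Lemma 3.** *Let $u_0$ be bang-bang, $u\in U_{ad}$ and $v=u_0-u$. Then*
$$\|v\|_1\le c\big(\|v\|_{L^1(N)}+\|\mathcal Sv\|_Y+L(u)\big).$$

*Proof.* If $\beta=0$, then $N=\Omega$. If $\beta>0$, use

$$L(u)-(z-y_0,\mathcal Sv)_Y=\beta\big(\|u\|_1-\|u_0\|_1\big)\ge\beta\big(\|v\|_{L^1(\Omega\setminus N)}-\|v\|_{L^1(N)}\big).\qquad\square$$

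**Theorem 4.** *Let $u_0$ be bang-bang and let (R$_\kappa$) hold. Then $\|e_\alpha\|_1=O(\alpha^\kappa)$ and $D(u_\alpha)=O(\alpha^{1+\kappa})$. In particular, (1) holds with $d=(1+\kappa)/2$.*

*Proof.* Characteristic functions are weakly dense in $\{f\in L^2(\Omega):0\le f\le1\}$, and $\mathcal S$ is compact. So all such $f$ satisfy

$$\|f\|_{L^1(N)}^{1+1/\kappa}\le c\big((\rho,f)+\|\mathcal S(\zeta f)\|_Y^2\big).$$

Given $u\in U_{ad}$, put $v=u_0-u$, $f=(\zeta v)_+/(2M)$ and $r=(-\zeta v)_+$, so that $2M\zeta f=v+\zeta r$.

On $N$ we have $\zeta v=|v|$ and $\ell(\cdot,u)\ge(|p_0|-\beta)|v|$. Outside $N$ we have $\ell(\cdot,u)=\beta|u|-p_0u\ge(\beta-|p_0|)|v|$. Thus $(\rho,f)\le cL(u)$.

If $\beta=0$, then $r=0$. If $\beta>0$, then $r>0$ only at points outside $N$ with $p_0u\le0$, and there $\ell(\cdot,u)\ge\beta r$. In both cases $\|\mathcal S(\zeta r)\|_Y^2\le c\|r\|_1\le cL(u)$. We obtain

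$$\|u-u_0\|_{L^1(N)}^{1+1/\kappa}\le c\,D(u). \tag{9}$$

With (7), this gives $\|e_\alpha\|_{L^1(N)}\le c\alpha^\kappa$ and $D(u_\alpha)\le c\alpha^{1+\kappa}$.

Outside $N$ we have $|p_0|\le\beta$, so $(p_\alpha-p_0)e_\alpha\le0$ there by (5). Hence

$$\|\mathcal Se_\alpha\|_Y^2=(p_\alpha-p_0,e_\alpha)\le c\|\mathcal Se_\alpha\|_Y\|e_\alpha\|_{L^1(N)}.$$

Lemma 3 now yields $\|e_\alpha\|_1=O(\alpha^\kappa)$. Finally, (1) follows from $\|e_\alpha\|_2^2\le2M\|e_\alpha\|_1$ and (6). □

Growth conditions like (9) are known to be sufficient for Tikhonov rates, see Domínguez Corella, Jork and Veliov [2]. They are also known to be related to stability under all small perturbations, see [5] and the references there. In the next section, only the single path $\alpha\mapsto u_\alpha$ is observed.

## 3 Necessary conditions for convergence rates

### 3.1 Necessity of the measure condition for high rates

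The first estimate of the next lemma follows the argument of [1, Theorem 13]. The second needs no information on the controls.

**Lemma 5.** *Let $\|w_\alpha\|_Y\to0$ and $1\le q<\infty$. Then $\mu(\epsilon)\to0$ as $\epsilon\to0$, and for small $\alpha$*

$$\mu(\sigma\alpha/4)\le c\|e_\alpha\|_q^q,\qquad \mu(\sigma\alpha/4)-\mu(\sigma\alpha/8)\le c\|w_\alpha\|_Y.$$

*Proof.* By (5), $|u_\alpha|\le\alpha^{-1}(|p_0|-\beta)_++c\|w_\alpha\|_Y$. Letting $\alpha\to0$ shows that $u_0=0$ on $\{|p_0|\le\beta\}$. So $N=\{|p_0|>\beta\}$, $\mu(\epsilon)\to0$, and $|u_0|\ge\sigma$ on $N$. For small $\alpha$, the same bound gives $|e_\alpha|\ge\sigma/2$ on $\{x\in N:\rho\le\sigma\alpha/4\}$. This proves the first estimate.

We have $p_0e_\alpha=|p_0||e_\alpha|$ on $N$ and $|p_0e_\alpha|\le c\beta\|w_\alpha\|_Y$ outside $N$. Since $(p_0,e_\alpha)=\alpha(z-y_0,w_\alpha)_Y$, it follows that

$$\int_N|p_0||e_\alpha|\,dx\le c(\alpha+\beta)\|w_\alpha\|_Y.$$

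On $\{x\in N:\sigma\alpha/8<\rho\le\sigma\alpha/4\}$ the integrand is at least $(\beta+\sigma\alpha/8)\sigma/2$. This proves the second estimate. □

### 3.2 Necessity of (R$_\kappa$) for rates in $L^1$

We use the defect of the Tikhonov functional, studied for attainable data in [4, 8]:

$$\Phi(\alpha):=\max_{u\in U_{ad}}\Big\{\tfrac12\|u_0\|_2^2-\tfrac12\|u\|_2^2-\alpha^{-1}D(u)\Big\}.$$

It is nondecreasing in $\alpha$. The maximized function is strongly concave, vanishes at $u_0$ and is maximal at $u_\alpha$. Therefore

$$\tfrac12\|e_\alpha\|_2^2\le\Phi(\alpha)\le M\|e_\alpha\|_1. \tag{10}$$

Inserting $u_\alpha$ into the definitions of $\Phi(\alpha/2)$ and $\Phi(2\alpha)$ gives

$$\Phi(\alpha)-\Phi(\alpha/2)\le\alpha^{-1}D(u_\alpha)\le2\big(\Phi(2\alpha)-\Phi(\alpha)\big). \tag{11}$$

**Lemma 6.** *Let $u_0$ be bang-bang. For $u\in U_{ad}$ and $0<\alpha\le1$,*

$$\|u-u_0\|_1\le c\big(\Phi(\alpha)+\alpha+\alpha^{-1}D(u)\big),\qquad \|e_\alpha\|_1\le c\big(\Phi(2\alpha)+\alpha\big).$$

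*Proof.* Let $v=u_0-u$. By Lemma 3, (6) and Young's inequality,
$$\|v\|_1\le c_1\big(\|v\|_{L^1(N)}+\alpha+\alpha^{-1}D(u)\big).$$
Insert $u_0-tv$ with $0<t\le1$ into the definition of $\Phi$. By convexity of $D$,

$$\Phi(\alpha)\ge t\sigma\|v\|_{L^1(N)}-t^2M\|v\|_1-\alpha^{-1}D(u).$$

The choice $t=\min\{1,\sigma/(2c_1M)\}$ gives the first claim. The second follows with $u=u_\alpha$ and (11). □

**Theorem 7.** *Let $u_0$ be bang-bang and $\kappa>0$. The following are equivalent:*

1. *(R$_\kappa$) holds;*
2. *$\|u_\alpha-u_0\|_1=O(\alpha^\kappa)$;*
3. *$J(u_\alpha)-J(u_0)=O(\alpha^{1+\kappa})$;*
4. *$\Phi(\alpha)=O(\alpha^\kappa)$.*

*Proof.* Theorem 4 gives 1 ⇒ 2, and (7) gives 2 ⇒ 3. For 3 ⇒ 4, sum the first inequality of (11) over $\alpha,\alpha/2,\dots$, and note that $\Phi(\alpha)\to0$ by (10).

Assume 4. If $\kappa>1$, then (6), (10) and (11) give $\|w_\alpha\|_Y\to0$ and $\|e_\alpha\|_2^2=O(\alpha^\kappa)$. Lemmas 5 and 2 yield (R$_\kappa$).

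If $\kappa\le1$, take $u=u_0-\sigma\zeta\chi_B$. This control is feasible by (3), and $L(u)=\sigma\int_B\rho\,dx$. So $D(u)\le cE(B)$, and Lemma 6 gives

$$|B|\le c\big(\alpha^\kappa+\alpha^{-1}E(B)\big)$$

for $\alpha\le1$. For $\alpha>1$ this inequality is trivial. Minimizing over $\alpha>0$ gives (R$_\kappa$). □

As an illustration, let $\mathcal S$ solve the Poisson problem with zero boundary values on a smooth bounded domain, with $n\in\{2,3\}$ and $Y=L^2(\Omega)$. Let $\beta>0$. Suppose that $p_0-\beta$ changes sign across a smooth closed hypersurface $\Sigma\subset\Omega$, and that $\rho$ is comparable to $\operatorname{dist}(\cdot,\Sigma)^m$ on $\Omega$. Then (R$_\kappa$), and hence the $L^1$ rate $\alpha^\kappa$, holds exactly for $\kappa\le\max\{1/m,1/3\}$.

Indeed, (M$_{1/m}$) holds. A smooth cut-off of the signed distance to $\Sigma$ lies in the range of $\mathcal S^\star$, and $\rho$ is bounded below away from $\Sigma$. So $|B|^2\le c\int_B\operatorname{dist}(x,\Sigma)\,dx\le cE(B)^{1/2}$, which gives (R$_{1/3}$).

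Conversely, write a piece of $\Sigma$ as a graph $x_n=g(x')$, $x'\in Q$, and take $B=\{x'\in Q,\ |x_n-g(x')|<r\}$. The one-dimensional embedding $H^2\subset C^1$ gives $|(\xi,\zeta\chi_B)|\le cr^2\|\xi\|_{H^2(\Omega)}$. Thus $E(B)\le c(r^{m+1}+r^4)$, while $|B\cap N|=r|Q|$.

### 3.3 Necessity of (R$_\kappa$) for rates in $L^q$

For $w\in Y$ define

$$G_\alpha(w):=\max_{u\in U_{ad}}\int_\Omega\Big(\tfrac12u_0^2-\tfrac12u^2+(\mathcal S^\star w)(u-u_0)-\alpha^{-1}\ell(x,u)\Big)dx\ \ge0, \tag{12}$$

and let $\Gamma(\alpha):=G_\alpha(w_\alpha)$. For $\beta=0$ and $z=y_0$, this is the skewed Bregman distance of Kindermann [6], on which the converse result of [3] rests.

**Lemma 8.** *We have $\Phi(\alpha)\le\frac\alpha2\|w\|_Y^2+G_\alpha(w)$ for all $w\in Y$, with equality for $w=w_\alpha$. Moreover,*

$$2\Phi(\alpha/2)\le\Phi(\alpha)+\Gamma(\alpha).$$

*Proof.* For $y\in Y$ we have $-\frac1{2\alpha}\|y\|_Y^2\le\frac\alpha2\|w\|_Y^2+(w,y)_Y$, with equality if $y=-\alpha w$. Taking $y=\mathcal S(u-u_0)$ gives the first inequality.

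For $w=w_\alpha$, the integrand in (12) is maximal at $u_\alpha(x)$ by (4). Since $\mathcal S(u_\alpha-u_0)=-\alpha w_\alpha$, equality holds.

Finally, $G_{\alpha/2}\le G_\alpha$ because $\ell\ge0$. Hence $2\Phi(\alpha/2)\le\frac\alpha2\|w_\alpha\|_Y^2+2\Gamma(\alpha)=\Phi(\alpha)+\Gamma(\alpha)$. □

**Lemma 9.** *Let $u_0$ be bang-bang and $1\le q<\infty$. There is $c>0$ such that for all $\alpha,\tau\in(0,1]$*

$$\Gamma(\alpha)\le c\tau\big(\Phi(2\alpha)+\alpha\big)+c\big(\tau^{-q}+\|w_\alpha\|_Y\big)\|e_\alpha\|_q^q.$$

*Proof.* Fix $x$, and let $h(t)$ be the integrand of (12) with $w=w_\alpha$ and $u(x)=t$. It vanishes at $u_0(x)$ and is maximal at $u_\alpha(x)$.

Suppose $0<|e_\alpha(x)|<\sigma$. The points $u_a(x)$, $0$, $u_b(x)$ are at least $\sigma$ apart, and $u_0(x)$ is one of them. So $u_\alpha(x)$ is an interior point of $[u_a(x),0]$ or of $[0,u_b(x)]$, and $u_0(x)$ lies in the same interval. On that interval $h$ is quadratic with $h''=-1$, and $h'(u_\alpha(x))=0$. Thus $h(u_\alpha(x))=\frac12e_\alpha(x)^2$. This identity also holds if $e_\alpha(x)=0$.

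If $|e_\alpha(x)|\ge\sigma$, we use $h\le c(1+\|w_\alpha\|_Y)$. Integrating, we get

$$\Gamma(\alpha)\le\tfrac12\|e_\alpha\|_2^2+c\big(1+\|w_\alpha\|_Y\big)\|e_\alpha\|_q^q. \tag{13}$$

Now use $e_\alpha^2\le\tau|e_\alpha|+4M^2\tau^{-q}|e_\alpha|^q$ and Lemma 6. □

**Theorem 10.** *Let the rates (2) hold.*

*(a) If $k>q$ or $d>1$, then (M$_\kappa$), and hence (R$_\kappa$), holds with $\kappa=\max\{k,d-1\}$.*

*(b) If $u_0$ is bang-bang, $0<k<1$ and $d\le1$, then (R$_\kappa$) holds with*
$$\kappa=\max\{k/q,\ k+d-1,\ 2k-1\}.$$

*(c) If $u_0$ is bang-bang, $1\le k\le q$ and $d\le1$, then (R$_\kappa$) holds with $\kappa=1$, except possibly when $k=1<q$ and $d<1$. In that case it holds for every $\kappa<1$.*

*Proof.* (a) We have $\|w_\alpha\|_Y\le c\min\{\alpha^{k/q-1},\alpha^{d-1}\}\to0$. The first estimate of Lemma 5 gives $\mu(\epsilon)=O(\epsilon^k)$. If $d>1$, summing the second over $\alpha,\alpha/2,\dots$ gives $\mu(\epsilon)=O(\epsilon^{d-1})$.

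For (b) and (c) it suffices, by Theorem 7, to prove $\Phi(\alpha)=O(\alpha^\kappa)$. By monotonicity we need only consider $\alpha_m=2^{-m}$. From (10) and Hölder's inequality,

$$\Phi(\alpha)=O(\alpha^{k/q}). \tag{14}$$

Put $X_m:=1+\max_{0\le i\le m}\Phi(\alpha_i)/\alpha_i$. For $m\ge1$ and $\tau\in(0,1]$, Lemma 9 gives

$$\Gamma(\alpha_m)/\alpha_m\le c\tau X_{m-1}+c\big(\tau^{-q}+\|w_{\alpha_m}\|_Y\big)\alpha_m^{k-1}. \tag{15}$$

Lemma 8 gives $X_{m+1}\le X_m+\Gamma(\alpha_m)/\alpha_m$ and $\|w_{\alpha_m}\|_Y^2\le2X_m$. By the state rate and by Young's inequality, respectively,

$$\|w_{\alpha_m}\|_Y\,\alpha_m^{k-1}\le\min\big\{c\,\alpha_m^{k+d-2},\ \tau X_m+\tau^{-1}\alpha_m^{2k-2}\big\}.$$

With $\nu:=\max\{k+d-1,2k-1\}$ we arrive at

$$X_{m+1}\le(1+c\tau)X_m+c\tau^{-q}\big(\alpha_m^{k-1}+\alpha_m^{\nu-1}\big), \tag{16}$$

where $c$ is independent of $m$ and $\tau$.

(b) Here $\nu\le k<1$. Fix $\tau$ with $1+c\tau<2^{1-\nu}$. Then (16) gives $X_m=O(2^{m(1-\nu)})$, that is, $\Phi(\alpha)=O(\alpha^\nu)$. Together with (14) this proves (b).

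(c) If $k>1$, then $\nu\ge k$. Choose $\tau=\tau_m:=\alpha_m^{(k-1)/(2q)}$ in (16) to get

$$X_{m+1}\le(1+c\tau_m)X_m+c\,\alpha_m^{(k-1)/2}.$$

Both $\tau_m$ and $\alpha_m^{(k-1)/2}$ are summable, so $X_m$ is bounded.

If $k=q=1$, use (14). If $k=d=1$, then $w_\alpha$ is bounded. The equality in Lemma 8 and (15), with a small fixed $\tau$, then give $\Phi(\alpha_m)/\alpha_m\le\frac12X_{m-1}+c$. So $X_m$ is again bounded. In the exceptional case, apply (b) with every $k<1$. □

In (b) and (c) one may take $d=0$, so that nothing is assumed about the states. For example, if $u_0$ is bang-bang and $\|u_\alpha-u_0\|_2=O(\alpha^s)$ for some $s>1/2$, then $\|u_\alpha-u_0\|_1+\|y_\alpha-y_0\|_Y=O(\alpha)$.

The argument also covers some solutions with singular arcs. Let $q\le2$, and suppose that the distance of $u_0(x)$ from $\{u_a(x),0,u_b(x)\}$ is a.e. either zero or at least some $\delta>0$. Then (13) holds by the same proof, with $\min\{\sigma,\delta\}$ in place of $\sigma$. Since $\|e_\alpha\|_2^2\le c\|e_\alpha\|_q^q$, Lemma 6 is not needed for (15). By (11), parts (b) and (c) then hold with the conclusion $J(u_\alpha)-J(u_0)=O(\alpha^{1+\kappa})$ in place of (R$_\kappa$).

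### 3.4 Sharpness of the necessary conditions

In this section $\beta=0$, $u_a=-1$ and $u_b=1$. We prescribe the adjoint state as follows. Let $Z$ be a Hilbert space, let $T\in\mathcal L(L^2(\Omega),Z)$ satisfy $T^\star\in\mathcal L(Z,L^\infty(\Omega))$, and let $p\in L^\infty(\Omega)$ be nonzero a.e. Put

$$Y=Z\times\mathbb R,\qquad \mathcal Sv=\big(Tv,(p,v)\big),\qquad z=\mathcal S(\operatorname{sign}p)+(0,1). \tag{17}$$

By (4) and (6), $u_0=\operatorname{sign}p$ is the unique solution of (P), and $p_0=p$. If $p>0$, then (4) becomes

$$e_\alpha=\operatorname{proj}_{[0,2]}\big(1-T^\star\eta-\theta p/\alpha\big),\qquad \eta:=\alpha^{-1}Te_\alpha,\qquad \theta:=1+(p,e_\alpha)\in[1,c]. \tag{18}$$

In the next example, an error of order one on a small set offsets, through a chain of couplings, a small error on a large set.

**Lemma 11.** *Let $q>1$, $0<k<1$ and $0<\omega<\min\{k(1-1/q),\,1-k\}$. There is a problem (17) with $p>0$ such that*

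$$\|e_\alpha\|_q^q=O(\alpha^k),\qquad \|y_\alpha-y_0\|_Y=O(\alpha^{1-\omega}),$$

*and (R$_\kappa$) fails for every $\kappa>k-\omega$.*

*Proof.* Let $\lambda_i=2^{-i/\omega}$ for $i\ge0$, so that $2^i=\lambda_i^{-\omega}$. Let $\Omega$ be a union of disjoint intervals $A_i,F_i,C_i$ with $|A_i|=|F_i|=\lambda_i^k$ and $|C_i|=2\lambda_i^k$. Take $Z=\ell^2$ and

$$(Tv)_i=\int_{A_i\cup F_i}v-2\int_{A_{i+1}}v-\int_{C_i}v,\qquad
p=\begin{cases}\lambda_{i^2}&\text{on }A_i\cup F_i,\\ 2^{i+1}\lambda_i&\text{on }C_i.\end{cases}$$

The function $p$ is bounded because $\omega<1$. With $\eta_{-1}:=0$, the function $T^\star\eta$ equals $\eta_i-2\eta_{i-1}$ on $A_i$, $\eta_i$ on $F_i$ and $-\eta_i$ on $C_i$. So $\|T^\star\eta\|_\infty\le3\|\eta\|_{\ell^2}$.

Fix $\alpha\le1$, and let $e=e_\alpha$, $\eta$ and $\theta$ be as in (18). The function $e$ is constant on each interval.

*Step 1: bounds on $\eta$.* We claim that

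$$-1\le\eta_i\le\min\big\{2^{i+1}-1,\ 1+\theta\,2^{i+1}\lambda_i/\alpha\big\},\qquad |\eta_i|\le c\lambda_i^k/\alpha. \tag{19}$$

The last bound follows from $\alpha\eta=Te$.

Suppose $\eta_i<-1$. Then $e=0$ on $C_i$ and $(Te)_i<0$, so $e>0$ on $A_{i+1}$. By (18), $\eta_{i+1}<1+2\eta_i<-1$. Repeating this contradicts $\eta\in\ell^2$.

Suppose $\eta_i>1$. Then $e=0$ on $F_i$ and $(Te)_i>0$, so $e>0$ on $A_i$ and $\eta_i<1+2\eta_{i-1}$. By induction, $\eta_i\le2^{i+1}-1$ for all $i$.

Finally, $\eta_i>1+\theta2^{i+1}\lambda_i/\alpha$ would give $e=2$ on $C_i$. Then $(Te)_i\le0$, a contradiction. This proves (19).

*Step 2: the states.* Choose $j\ge1$ with $\lambda_j<\alpha\le\lambda_{j-1}$. Then $\lambda_j$ is comparable to $\alpha$, and $2^j$ to $\alpha^{-\omega}$. By (19),

$$\|\eta\|_{\ell^2}^2\le c\sum_{i<j}4^i+c\sum_{i\ge j}\frac{\lambda_i^{2-2\omega}}{\alpha^2}+c\sum_{i\ge j}\min\Big\{1,\frac{\lambda_i^{2k}}{\alpha^2}\Big\}\le c\big(\alpha^{-2\omega}+|\log\alpha|\big)\le c\,\alpha^{-2\omega}.$$

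Where $e>0$, (18) gives $p\le\alpha(1+3\|\eta\|_{\ell^2})\le c\alpha^{1-\omega}$. So both components of $\mathcal Se=(\alpha\eta,(p,e))$ are $O(\alpha^{1-\omega})$.

*Step 3: the controls.* For $i<j$ we have $1+\eta_i\le2^{i+1}\le\theta2^{i+1}\lambda_i/\alpha$, so $e=0$ on $C_i$. Put $f_i=\int_{A_i\cup F_i}e$. Then $(Te)_i=\alpha\eta_i$ gives $f_i\le2f_{i+1}+2^{i+1}\alpha$ for $i<j$. Iterating and using $k+\omega<1$, we find

$$2^if_i\le2^jf_j+4^j\alpha\le c\big(\alpha^{k-\omega}+\alpha^{1-2\omega}\big)\le c\,\alpha^{k-\omega}.$$

Thus $e\le c(\alpha/\lambda_i)^{k-\omega}$ on $A_i\cup F_i$ for $i<j$, and

$$\|e\|_q^q\le c\sum_{i<j}\lambda_i^k(\alpha/\lambda_i)^{q(k-\omega)}+c\sum_{i\ge j}\lambda_i^k\le c\,\alpha^k.$$

Here the terms of the first sum increase geometrically, because $q(k-\omega)>k$.

*Step 4: failure of (R$_\kappa$).* For large $j$ let $i_0=\lceil\sqrt j\,\rceil$. Let $B$ be the union of

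- a subset of $F_{i_0}$ of measure $2^{j-i_0}\lambda_j^k$,
- a subset of $A_i$ of measure $2^{j-i}\lambda_j^k$ for each $i_0<i\le j$,
- one half of $C_j$.

These subsets exist because $2^i\lambda_i^k$ is decreasing. By construction, $T\chi_B=0$. On $B\setminus C_j$ we have $p\le\lambda_j$, so $\int_Bp\,dx\le4\cdot2^j\lambda_j^{1+k}$. Therefore

$$|B|\ge2^{-i_0}\lambda_j^{k-\omega},\qquad E(B)\le c\,\lambda_j^{1+k-\omega}.$$

Since $N=\Omega$ and $i_0/j\to0$, (R$_\kappa$) requires $(k-\omega)(1+1/\kappa)\ge1+k-\omega$. This means $\kappa\le k-\omega$. □

**Theorem 12.** *Let $(q,k,d)$ and $\kappa$ be as in one of the cases of Theorem 10, other than the exceptional case, and let $\kappa'>\kappa$. There is a problem with a bang-bang solution that satisfies the standing assumptions and (2), but not (R$_{\kappa'}$). In the exceptional case the same holds with $\kappa'=1$.*

*Proof.* (a) Use (17) with $\Omega=(0,1)$, $T=0$ and $p(x)=x^{1/\kappa}$. By (18), $e_\alpha=0$ where $p\ge\alpha$. Hence $\|e_\alpha\|_q^q=O(\alpha^\kappa)$ and $\|\mathcal Se_\alpha\|_Y=O(\alpha^{1+\kappa})$, which gives (2). Since $E((0,t))\le2t^{1+1/\kappa}$, (R$_{\kappa'}$) fails.

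(b) We have $\kappa=k-\omega^*$ with $\omega^*=\min\{k(1-1/q),\,1-d,\,1-k\}$. If $\omega^*=0$, use the example from (a). Otherwise apply Lemma 11 with $\omega<\omega^*$ so close to $\omega^*$ that $k-\omega<\kappa'$.

(c) Let $\Omega=(0,1)$, $\mathcal Sv=\int_\Omega v\,dx$ and $z=1$. Then $u_0=1$ and $e_\alpha=\alpha/(1+\alpha)$. So (2) holds with $k=q$ and $d=1$, and Theorem 7 excludes every $\kappa'>1$.

For the exceptional case, split $(0,1)$ into intervals $K_i$ of length $2^{-i}$, $i\ge1$. Let $\mathcal Sv=(\int_{K_i}v\,dx)_i\in\ell^2$ and $z=\mathcal S1$. Then $u_0=1$ and $e_\alpha=\alpha/(\alpha+2^{-i})$ on $K_i$. Summation gives $\|e_\alpha\|_q^q=O(\alpha)$ for $q>1$ and $\|\mathcal Se_\alpha\|_Y^2=O(\alpha^2|\log\alpha|)$. But $\|e_\alpha\|_1$ is comparable to $\alpha|\log\alpha|$, so (R$_1$) fails by Theorem 7. □

The last example answers the question of [10] for the unrelaxed condition.

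**Proposition 13.** *There is a problem with $p_0\ne0$ a.e. for which (1) holds with $d=1$, although (A$_\kappa$) fails for every $\kappa>0$.*

*Proof.* Let $\epsilon_0=1/2$ and $\epsilon_i=\epsilon_{i-1}^{\,i+1}$. Let $\Omega$ be a union of disjoint intervals $K_i$ of length $\epsilon_{i-1}$, $i\ge1$. Use (17) with $Tv=\int_\Omega v\,dx$ and $p=(-1)^i\epsilon_i$ on $K_i$.

For $\epsilon_i<2\alpha\le\epsilon_{i-1}$, take $w=((-1)^i,0)$. The integrand in (12) is at most

$$|u-u_0|\big(1-(-1)^iu_0-|p|/\alpha\big).$$

This is nonpositive on $K_1,\dots,K_i$. It is at most $4$ on the rest of $\Omega$, which has measure at most $2\epsilon_i\le4\alpha$. Lemma 8 gives $\Phi(\alpha)\le17\alpha$, and Theorems 7 and 4 give (1) with $d=1$.

Every element of the range of $\mathcal S^\star$ has the form $w_1+w_2p$. Its projection onto $[-1,1]$ differs from $u_0=(-1)^i$ on $K_i$ for all large $i$ with $(-1)^iw_1\le0$. So infinitely many $K_i$ lie outside $I$, up to null sets. On these intervals $\rho=\epsilon_i$, while $|K_i|=\epsilon_i^{1/(i+1)}$ is not $O(\epsilon_i^\kappa)$ for any $\kappa>0$. □

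For bang-bang solutions, Theorems 4 and 10 show that (1) is equivalent to (R$_{2d-1}$) whenever $d\ge1$. For $\frac12<d<1$, (R$_{2d-1}$) is sufficient but not necessary, and the sharp necessary exponent is $\max\{d-\frac12,3d-2\}$. No such loss occurs in the converse theory for unconstrained problems [7]. In this range we have characterized the rates in $L^1$ and in the objective, but we do not give a condition equivalent to the pair (1) itself. Theorem 12 concerns the whole class of Section 1.1, so a particular operator $\mathcal S$ may allow better exponents. Low rates for general solutions with singular arcs remain open.
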